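# Smoothing and SAA Method under a Limiting Constraint Qualification for Lexicographically Smooth Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Luo and Zhang (*Journal of Global Optimization, Vol. 66, 487–510, 2016*) proved exponential convergence of the optimal values of a smoothing sample average approximation method, assuming a Clarke-type constraint qualification and gradient consistency. We weaken the qualification by using limiting subdifferentials for the inequalities and for each lexicographically smooth equation. There may be any number of equations, the constraints may be expectations, and gradient consistency is not required. We work on a compact region around a solution, assume an integrable Lipschitz modulus and an exponential moment for the integrand, and require the abstract constraint set to be a local retract, for example a convex set. Under further assumptions we obtain the optimal rate and the limit distribution of the optimal value. For complementarity constraints, the Mordukhovich-type qualification replaces the Clarke-type one in the convergence of optimal values.

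**Key Words.** Smoothing, sample average approximation, limiting subdifferential, lexicographic smoothness, topological degree, equilibrium constraints.

**2020 Mathematics Subject Classification.** 90C15, 90C31, 90C33, 49J52.

## 1 Introduction

Lin, Luo and Zhang [9] study the stochastic program

$$\min\ F(x)\quad\text{s.t.}\quad x\in\mathcal X,\quad g(x)\le0,\quad h(x)=0,\tag{1.1}$$

where $\mathcal X\subset R^n$ is closed and $F:R^n\to R$, $g:R^n\to R^p$, $h:R^n\to R^q$ are locally Lipschitz. In their general theory only $F$ is an expectation. We allow all the data to be expectations and write

$$\Theta(x):=(F,g,h)(x)=\mathbb E[\theta(x,\xi)].$$

The smoothing sample average approximation (SAA) method takes a smoothing $\hat\theta(x,\xi,\epsilon)$ with $\hat\theta(\cdot,\cdot,0)=\theta$, independent copies $\xi^1,\dots,\xi^N$ of $\xi$, and parameters $\epsilon_N\downarrow0$. It solves

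$$\min\ F_N(x)\quad\text{s.t.}\quad x\in\mathcal X,\quad g_N(x)\le0,\quad h_N(x)=0,\tag{1.2}$$

where $\Theta_N:=(F_N,g_N,h_N)=\frac1N\sum_{i=1}^N\hat\theta(\cdot,\xi^i,\epsilon_N)$.

By [9, Theorem 4.3], the optimal value of (1.2) approaches that of (1.1) with probability tending to one exponentially fast. The proof uses Yen's stability theorem [18] to keep (1.2) feasible near a solution. It therefore needs gradient consistency of the smoothed constraints and a qualification in terms of Clarke's generalized Jacobian.

This qualification is restrictive. It excludes the equation $|x_1|=|x_2|$ at the origin. For a stochastic mathematical program with equilibrium constraints (SMPEC), it amounts to the Clarke-type no nonzero abnormal multiplier constraint qualification (NNAMCQ), which is stronger than the usual Mordukhovich-type one.

Qualifications based on limiting subdifferentials give metric regularity, which survives perturbations with a small Lipschitz modulus [11, 14]. Smoothing is not such a perturbation: the difference between $|x|$ and any smooth function has Lipschitz modulus at least one at the origin. Sampling need not be one either, although Tian and Royset [16] give conditions under which it is. Other SAA results avoid exact feasibility. Oliveira and Thompson [13] and Lew, Bonalli and Pavone [8] relax the sampled constraints, while Liu, Xu and Ye [10] penalize them.

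We keep the constraints exact. Our limiting constraint qualification (LCQ, Definition 2.3) uses the limiting subdifferential for the inequalities and for each equation that is lexicographically smooth in the sense of Nesterov [12]. That class contains the piecewise smooth, difference-of-convex and semialgebraic Lipschitz functions, and it is closed under expectations with an integrable Lipschitz modulus. Other equations retain Clarke's gradient, so the LCQ is weaker than the Jourani qualification used in [9]. When $\mathcal X$ is a local retract at the point considered, we prove the following.

- Under the LCQ, every continuous perturbation of the constraints of small uniform size $\eta$ has a feasible point within distance $O(\eta)$ (Theorem 3.1). For convex $\mathcal X$ and lexicographically smooth equations, the LCQ characterizes the persistence of this property under small shifts and tilts (Theorem 3.2).
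- On a compact region, under the moment conditions of Assumption 4.1, the LCQ at one solution interior to the region gives exponential convergence of optimal values and solutions. If all solutions are interior and satisfy the LCQ, and the Lipschitz modulus is square integrable, the error in value has the optimal order $\epsilon_N+N^{-1/2}$ (Theorem 4.1).
- If moreover $\mathcal X$ is convex, the data are directionally differentiable, the solution is unique and Lipschitz stable, and $\epsilon_N=o(N^{-1/2})$, we identify the limit distribution (Theorem 4.2). This extends the asymptotic analysis of Shapiro [15] to non-smooth equality constraints.

Section 5 applies the first two results to SMPEC. We do not revisit the convergence of KKT points studied in [9].

Under Clarke's condition, solvability after a continuous perturbation follows from a classical selection and degree argument; see [1] for continuous right inverses under that condition. Dolgopolik [4] uses selections from quasidifferentials to obtain optimality conditions with non-smooth equations. Limiting subdifferentials lack the convexity on which such selections rest. Our new step, Lemma 3.2, replaces the equations one at a time by linear ones without changing their common zero set. We reach the situation where it applies by a dimension reduction in the manner of Federer [5].

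## 2 Preliminaries

Let $B$ be the closed unit ball, $u_+$ the positive part of a vector $u$, and $\mathbb D(A,A'):=\sup_{x\in A}dist(x,A')$. For a locally Lipschitz function $\phi$, we denote the Fréchet, limiting and Clarke subdifferentials by $\hat\partial\phi$, $\partial_L\phi$ and $\partial\phi=conv\,\partial_L\phi$. The Clarke tangent and normal cones $\mathcal T_{\mathcal X}$ and $\mathcal N_{\mathcal X}$ are polar to each other, and $\mathcal N_{\mathcal X}$ contains the limiting normal cone $\mathcal N^L_{\mathcal X}$.

We use the standard calculus in [3, 11, 14]. In particular, $\partial_L\phi$ and $\mathcal N^L_{\mathcal X}$ have closed graphs, and $\partial_L(\phi_1+\phi_2)\subset\partial_L\phi_1+\partial_L\phi_2$. We also use the Fritz John rule. If $Y$ is closed, the $\phi_i$ are locally Lipschitz, and $z$ locally minimizes $\phi_0$ on $\{x\in Y\mid\phi_1(x)=\dots=\phi_k(x)=0\}$, then

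$$0\in\partial_L\Big(\sum_{i=0}^k\alpha_i\phi_i\Big)(z)+\mathcal N^L_Y(z)\quad\text{for some }\alpha\ne0\text{ with }\alpha_0\ge0.\tag{2.1}$$

A *blow-up* of a locally Lipschitz map $\phi$ at $x$ is a locally uniform limit of $(\phi(x+t_k\,\cdot)-\phi(x))/t_k$ with $t_k\to0^+$. By the Arzelà–Ascoli theorem, every such sequence $t_k$ has a subsequence that produces a blow-up.

**Lemma 2.1** *If $\bar\phi$ is a blow-up at $x$ of a scalar function $\phi$, then $\partial_L\bar\phi(d)\subset\partial_L\phi(x)$ and $\partial\bar\phi(d)\subset\partial\phi(x)$ for every $d$.*

**Proof.** Let $\zeta\in\hat\partial\bar\phi(d)$. Choose a $C^1$ function $\omega$ with $\nabla\omega(d)=\zeta$ such that $\bar\phi-\omega$ has a strict local minimum at $d$. The difference quotients minus $\omega$ have local minimizers $d_k\to d$. Hence $\nabla\omega(d_k)\in\hat\partial\phi(x+t_kd_k)$, and so $\zeta\in\partial_L\phi(x)$. Now take limits and convex hulls. ■

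**Definition 2.1** ([12]) A locally Lipschitz function $\phi$ is *lexicographically smooth* (L-smooth) at $x$ if, for every finite sequence $d_1,\dots,d_k\in R^n$, the directional derivatives

$$\phi^{(0)}:=\phi'(x;\cdot),\qquad\phi^{(i)}:=(\phi^{(i-1)})'(d_i;\cdot),\quad i=1,\dots,k,$$

exist.

In that case $\phi'(x;\cdot)$ is the only blow-up at $x$, and it is positively homogeneous and L-smooth everywhere. The class contains the convex and the piecewise $C^1$ functions and is closed under composition [7, 12]. It contains the locally Lipschitz semialgebraic functions, whose directional derivatives exist and are again semialgebraic. By repeated use of dominated convergence, an expectation of functions that are L-smooth at $x$, with an integrable Lipschitz modulus near $x$, is L-smooth at $x$.

**Definition 2.2** The set $\mathcal X$ is a *local retract* at $\bar x\in\mathcal X$ if there are a constant $\rho$ and a continuous map $P$ from a neighborhood of $\bar x$ into $\mathcal X$ such that $\|P(x)-x\|\le\rho\,dist(x,\mathcal X)$.

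For convex and prox-regular sets, $P$ can be the metric projection. For epigraphs of Lipschitz functions, it can be the vertical projection. Uniformly for $d$ in compact subsets of $\mathcal T_{\mathcal X}(\bar x)$, we have

$$P(\bar x+td)=\bar x+td+o(t)\quad\text{as }t\downarrow0.\tag{2.2}$$

**Definition 2.3** The *LCQ* holds at a feasible point $\bar x$ if the equations can be split as $h=(a,b)$, with $b=(b_1,\dots,b_m)$ and $0\le m\le q$, so that each $b_j$ is L-smooth at $\bar x$ and

$$0\notin\partial_L(\lambda^Tg)(\bar x)+\partial(\nu^Ta)(\bar x)+\sum_{j=1}^m\partial_L(\mu_jb_j)(\bar x)+\mathcal N_{\mathcal X}(\bar x)\tag{2.3}$$

for all $(\lambda,\nu,\mu)\ne0$ with $\lambda\ge0$ and $\lambda^Tg(\bar x)=0$.

The Jourani constraint qualification (JCQ) of [9] requires $0\notin\partial g(\bar x)^T\lambda+\partial h(\bar x)^T\nu+\mathcal N_{\mathcal X}(\bar x)$ for all such $(\lambda,\nu)\ne0$. It implies the LCQ with $m=0$.

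**Example 2.1** Let $\mathcal X=R^{q+1}$, $\bar x=0$ and $h_j(x)=|x_j|-x_{q+1}$ for $j=1,\dots,q$. The set $\partial h(0)$ contains a matrix of rank one, so the JCQ fails for $q\ge2$. The LCQ holds with $m=q$. Indeed, if some $\mu_j<0$, every element of the sum in (2.3) has $j$th coordinate $\pm\mu_j\ne0$. Otherwise its last coordinate is $-\sum_j\mu_j\ne0$.

The next lemma is a standard error bound.

**Lemma 2.2** *Let $Y$ be closed, let $(g,h)$ be locally Lipschitz, and put $r:=\|(g_+,h)\|$. Fix $x\in Y$ and $c>0$. Suppose that*

$$dist\big(0,\ \partial_L(y^T(g,h))(z)+\mathcal N^L_Y(z)\big)>c,\qquad y:=\frac{(g(z)_+,h(z))}{r(z)},\tag{2.4}$$

*whenever $z\in Y$, $r(z)>0$ and $c\|z-x\|\le r(x)$. Then $r$ has a zero $z\in Y$ with $c\|z-x\|\le r(x)$.*

**Proof.** Let $z$ minimize the coercive function $r+c\|\cdot-x\|$ on $Y$. Then $c\|z-x\|\le r(x)$. The distance to $R^p_-\times\{0\}$ is $C^1$ where it is positive. So if $r(z)>0$, the optimality condition and the chain rule contradict (2.4). ■

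If the LCQ holds at $\bar x$, then (2.4) holds with $Y=\mathcal X$ and some $c>0$ at all $z\in\mathcal X$ near $\bar x$ with $r(z)>0$. Otherwise, closedness of the graphs and the sum rule would yield a unit multiplier violating (2.3). Thus the feasible set $\mathfrak F$ of (1.1) satisfies

$$dist(x,\mathfrak F)\le r(x)/c\quad\text{for all }x\in\mathcal X\text{ near }\bar x.\tag{2.5}$$

## 3 Convergence Analysis for Smoothing Approach

This section is deterministic. It uses only that the approximating functions are continuous and uniformly close to the true ones.

### 3.1 Stability analysis

**Definition 3.1** The constraint system of (1.1) is *linearly stable* at $\bar x\in\mathfrak F$ if there are $K,\eta_0>0$ with the following property. Whenever $0<\eta\le\eta_0$ and $(\tilde g,\tilde h)$ is continuous and within $\eta$ of $(g,h)$ on $\mathcal X\cap(\bar x+K\eta B)$, this set contains a point $x$ with $\tilde g(x)\le0$ and $\tilde h(x)=0$.

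For the next three lemmas, assume the LCQ at $\bar x$, with $g(\bar x)=0$ and $q\ge1$. Let $\mathcal K(\lambda,\nu,\mu)$ be the set in (2.3). By the sum rule, $dist(0,\mathcal K(\cdot))$ is continuous. Compactness and homogeneity then give $c>0$ such that

$$dist(0,\mathcal K(\lambda,\nu,\mu))\ge2c\|(\lambda,\nu,\mu)\|\quad\text{whenever }\lambda\ge0.\tag{3.1}$$

A *model* consists of a closed convex cone $T\supset\mathcal T_{\mathcal X}(\bar x)$ and globally Lipschitz maps $\bar g$ and $\bar h=(\bar a,\bar b)$ vanishing at the origin, subject to two conditions:

(M1) each $\bar b_j$ is positively homogeneous and L-smooth everywhere;

(M2) for all $x\in R^n$ and all $(\lambda,\nu,\mu)$ with $\lambda\ge0$,

$$\partial_L(\lambda^T\bar g)(x)\subset\partial_L(\lambda^Tg)(\bar x),\quad\partial(\nu^T\bar a)(x)\subset\partial(\nu^Ta)(\bar x),\quad\partial_L(\mu_j\bar b_j)(x)\subset\partial_L(\mu_jb_j)(\bar x).$$

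Every normal cone of $T$ lies in $\mathcal N_{\mathcal X}(\bar x)$. Hence (3.1) applies to a model even when the subdifferentials are evaluated at different points.

For a model, define

$$Z:=\{z\in T\mid\bar h(z)=0\},\qquad\Lambda:=\{z\mid\bar b(x+tz)=\bar b(x)\text{ for all }x\in R^n,\ t\in R\}.$$

The set $\Lambda$ is a linear subspace. By Lemma 2.1, a blow-up of $(g,h)$ at $\bar x$, with the cone $\mathcal T_{\mathcal X}(\bar x)$, is a model. A blow-up of a model at a point $z\in Z$, with the cone $\mathcal T_T(z)\supset T$, is again a model.

Let $B_q$ be the unit ball of $R^q$. An *essential disc* of a model is a continuous map $\sigma:B_q\to T$ such that $\bar h\circ\sigma$ has no zero on the unit sphere and has nonzero Brouwer degree at $0$. Every continuous map sufficiently close to $\bar h\circ\sigma$ has the same degree and therefore has a zero.

**Lemma 3.1** *If a blow-up of a model at $z\in Z$ has an essential disc, then the model has an essential disc in every neighborhood of $z$.*

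**Proof.** Let $\sigma$ be the given disc, $t_k$ the scales of the blow-up, and $P_T$ the projection onto $T$. By (2.2), $\sigma_k:=P_T(z+t_k\sigma)=z+t_k\sigma+o(t_k)$ uniformly. Hence $t_k^{-1}\bar h\circ\sigma_k$ converges uniformly to the blow-up of $\bar h$ composed with $\sigma$. For large $k$, $\sigma_k$ is an essential disc. ■

**Lemma 3.2** *Suppose that a model satisfies $Z\subset\Lambda$. Fix $j$, and let $Y$ be the set of points of $T$ at which all components of $\bar h$ other than $\bar b_j$ vanish. Let $\bar b_j$ be differentiable at $e$, with gradient $v$. Then $v\perp\Lambda$ and*

$$\operatorname{sign}(v^Tx)=\operatorname{sign}\bar b_j(x)\quad\text{for all }x\in Y.$$

**Proof.** The definition of $\Lambda$ gives $v\perp\Lambda$. If $x\in Y$ and $\bar b_j(x)=0$, then $x\in Z\subset\Lambda$, so $v^Tx=0$.

Let $x\in Y$ with $\bar b_j(x)>0$. We claim that

$$\bar b_j(w+x)-\bar b_j(w)\ge c\,dist(x,Z)\quad\text{for every }w\in R^n.\tag{3.2}$$

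Fix $w$ and consider the problem

$$\min_z\ \bar b_j(w+z)+c\|z-x\|\quad\text{s.t.}\quad z\in Y,\quad\bar b_j(z)\ge0.\tag{3.3}$$

If $L$ is a Lipschitz constant of $\bar b_j$, then $\bar b_j(w+z)\ge-L\|w\|$ on the feasible set of (3.3). The objective is therefore coercive there, and a minimizer $z$ exists.

Suppose that $\bar b_j(z)>0$. Then $z$ is a local minimizer over $Y$. By (2.1) and the sum rule, there is $(\nu,\mu)\ne0$, with $\mu_j\ge0$ the multiplier of the objective, such that

$$0\in\partial_L(\mu_j\bar b_j)(w+z)+c\mu_jB+\partial(\nu^T\bar a)(z)+\sum_{i\ne j}\partial_L(\mu_i\bar b_i)(z)+\mathcal N_T(z).$$

By (M2), $dist(0,\mathcal K(0,\nu,\mu))\le c\mu_j$, contrary to (3.1).

Thus $z\in Z\subset\Lambda$, and $\bar b_j(w+z)=\bar b_j(w)$. Comparing the values of (3.3) at $z$ and at $x$ proves (3.2).

Now take $w=se$ and let $s\to\infty$. By homogeneity, the left side of (3.2) equals $s[\bar b_j(e+x/s)-\bar b_j(e)]$, which tends to $v^Tx$. Since $Z$ is closed and $x\notin Z$, we obtain $v^Tx>0$.

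If $\bar b_j(x)<0$, the same argument applies to $-\bar b_j$, because (3.1) allows both signs of $\mu_j$. ■

**Lemma 3.3** *Every model has an essential disc.*

**Proof.** (i) Suppose first that $Z\subset\Lambda$. By Rademacher's theorem, each $\bar b_j$ has a gradient $v_j$ at some point.

By Lemma 3.2, replacing $\bar b_1(x)$ with $(1-t)\bar b_1(x)+tv_1^Tx$ leaves the zero set in $T$ equal to $Z$ for every $t\in[0,1]$. At $t=1$ we again have a model, because $\mu v_1$ is a Fréchet subgradient of $\mu\bar b_1$ for every real $\mu$. Since $v_1\perp\Lambda$, this model also satisfies the hypothesis of Lemma 3.2.

We treat $\bar b_2,\dots,\bar b_m$ in turn in the same way. This gives a homotopy from $\bar h$ to

$$\ell(x):=(\bar a(x),v_1^Tx,\dots,v_m^Tx)$$

along which the zero set in $T$ is always $Z$.

For a unit vector $y=(\nu,\mu)$, put $A(y):=\partial(\nu^Ta)(\bar x)+\sum_j\mu_jv_j$. This compact convex set does not meet $-\mathcal N_{\mathcal X}(\bar x)$. By separation, its support function is negative at some $d\in\mathcal T_{\mathcal X}(\bar x)$. The support function is continuous in $y$ and convex in $d$. A partition of unity therefore gives a continuous map $d(\cdot)$ from the unit sphere to $\mathcal T_{\mathcal X}(\bar x)$ at whose values it is negative. By (M2) and Lebourg's mean value theorem,

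$$y^T\ell(d(y))\le\max_{\zeta\in A(y)}\zeta^Td(y)<0.$$

Define $\sigma(ty):=td(y)$ for $0\le t\le1$ and $\|y\|=1$. Then $\ell\circ\sigma$ has degree $(-1)^q$, and $\sigma$ maps the unit sphere into $T\setminus Z$. By homotopy invariance, $\bar h\circ\sigma$ also has degree $(-1)^q$.

(ii) In general, we use induction on $n-\dim\Lambda$. Part (i) includes the case $\Lambda=R^n$. If (i) does not apply, choose $z\in Z\setminus\Lambda$ and blow up at $z$. The new map $\bar b'(z;\cdot)$ is invariant under translations by $\Lambda$. For every real $s$ and small $t>0$,

$$\bar b(z+t(x+sz))=(1+ts)\,\bar b\Big(z+\frac{t}{1+ts}x\Big).$$

As $\bar b(z)=0$, it follows that $\bar b'(z;x+sz)=\bar b'(z;x)$. The subspace $\Lambda$ has thus gained a dimension. The blow-up has an essential disc by induction, and Lemma 3.1 completes the proof. ■

**Theorem 3.1** *Let $\bar x\in\mathfrak F$. If $\mathcal X$ is a local retract at $\bar x$ and the LCQ holds at $\bar x$, then the constraint system is linearly stable at $\bar x$.*

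**Proof.** Inactive inequalities remain satisfied near $\bar x$ under small perturbations, so we may assume $g(\bar x)=0$. If $q=0$, we add a new variable and an unperturbed equation setting it to zero.

Suppose the conclusion fails. Then for each $k$ there are $\eta_k\in(0,k^{-2}]$ and a continuous $\eta_k$-perturbation $(\tilde g_k,\tilde h_k)$ with no feasible point in $\mathcal X\cap(\bar x+k\eta_kB)$. Put $t_k:=\sqrt k\,\eta_k$. Along a subsequence, the scales $t_k$ produce a blow-up $(\bar g,\bar h)$ at $\bar x$. It is a model with $T=\mathcal T_{\mathcal X}(\bar x)$.

By (3.1), Lemma 2.2 applies on $T$ to $(\bar g+\mathbf 1,\bar h)$, where $\mathbf 1=(1,\dots,1)$. It gives $z\in Z$ with $\bar g(z)\le-\mathbf 1$. Apply Lemma 3.3 to a blow-up at $z$, and then Lemma 3.1. We obtain an essential disc $\sigma$ with $\bar g\circ\sigma<0$ on $B_q$.

Let $\sigma_k:=P(\bar x+t_k\sigma)$. By (2.2), its image lies in $\mathcal X\cap(\bar x+k\eta_kB)$ for large $k$. Since $\eta_k/t_k\to0$,

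$$t_k^{-1}(\tilde g_k,\tilde h_k)\circ\sigma_k\to(\bar g,\bar h)\circ\sigma\quad\text{uniformly on }B_q.$$

For large $k$, therefore, $\tilde h_k\circ\sigma_k$ has a zero and $\tilde g_k\circ\sigma_k<0$. This is a contradiction. ■

There is a converse. For shifts $s=(s^0,\dots,s^q)$ and a $(p+q)\times n$ matrix $E$, consider the constraint map

$$\begin{pmatrix}g(x+s^0)-g(\bar x+s^0)+g(\bar x)\\ \big(h_j(x+s^j)-h_j(\bar x+s^j)\big)_{j=1}^q\end{pmatrix}+E(x-\bar x).\tag{3.4}$$

**Theorem 3.2** *Let $\mathcal X$ be convex, and let every $h_j$ be L-smooth at all points near $\bar x\in\mathfrak F$. Then the LCQ holds at $\bar x$ with $m=q$ if and only if the system defined by (3.4) is linearly stable at $\bar x$ for all sufficiently small $(s,E)$.*

**Proof.** By closedness of the subdifferential graphs and the sum rule, the LCQ persists for small $(s,E)$. Theorem 3.1 then gives stability.

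Conversely, suppose that (2.3) fails for a unit multiplier $y=(\lambda,\mu)$ and a normal $\zeta\in\mathcal N_{\mathcal X}(\bar x)$. Approximate the limiting subgradients by Fréchet subgradients at points $\bar x+s^j$. Their sum is $e-\zeta$, where $s$ and $e$ can be made arbitrarily small.

Take $E=-ye^T$, and let $\phi$ be the inner product of $y$ with (3.4). Then $\phi(\bar x)=0$ and $-\zeta\in\hat\partial\phi(\bar x)$. Hence $\phi(x)\ge-o(\|x-\bar x\|)$ on $\mathcal X$. After the constant $\eta y$ is added to (3.4), every feasible point satisfies $\phi(x)\le-\eta$. Such points cannot lie within $O(\eta)$ of $\bar x$. ■

### 3.2 Convergence of optimal values

As in [9], we restrict all problems to a compact set. Fix a compact $D\subset R^n$ and put $\mathcal C:=\mathcal X\cap D$. The restriction does not change the value of a problem that has a solution in $D$.

Let $V$ and $S$ be the optimal value and solution set of (1.1) on $\mathcal C$. Let $\tilde V$ and $\tilde S$ be those for data $\tilde\Theta$. An infeasible problem has value $+\infty$.

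**Theorem 3.3** *Suppose that $\mathcal X$ is a local retract and the LCQ holds at some $x^*\in S\cap int\,D$. Let $\tilde\Theta$ be continuous on $\mathcal C$ with $\max_{\mathcal C}\|\tilde\Theta-\Theta\|\le\eta$.*

(i) *For every $\delta>0$ there is $\eta_\delta>0$ such that $\eta\le\eta_\delta$ implies $\tilde S\ne\emptyset$, $|\tilde V-V|\le\delta$ and $\mathbb D(\tilde S,S)\le\delta$.*

(ii) *If $S\subset int\,D$ and the LCQ holds throughout $S$, there are $K_1,\eta_1>0$ such that $\eta\le\eta_1$ implies $|\tilde V-V|\le K_1\eta$.*

*The constants do not depend on $\tilde\Theta$.*

**Proof.** Let $L$ be a Lipschitz constant of $F$ on $D$. For small $\eta$, Theorem 3.1 gives a feasible point of the perturbed problem within $K\eta$ of $x^*$. Hence $\tilde S\ne\emptyset$ and $\tilde V\le V+(1+LK)\eta$. Every $x\in\tilde S$ satisfies

$$r(x)\le\eta,\qquad F(x)\le V+(2+LK)\eta.$$

These inequalities define compact subsets of $\mathcal C$ that decrease to $S$ as $\eta\downarrow0$. So $\mathbb D(\tilde S,S)\to0$, uniformly in $\tilde\Theta$. Since $\tilde V\ge V-L\,\mathbb D(\tilde S,S)-\eta$, part (i) follows.

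For (ii), cover $S$ by finitely many neighborhoods on which (2.5) holds, with a common $c$. For small $\eta$, each $x\in\tilde S$ is within $\eta/c$ of $\mathfrak F\cap D$. Therefore $\tilde V\ge V-(1+L/c)\eta$. ■

## 4 Convergence Analysis for Smoothing SAA Approach

Let $V_N$ and $S_N$ be the optimal value and solution set of (1.2) on $\mathcal C$. The optimal value is a lower semicontinuous function of the data, so $V_N$ is measurable. Probabilities involving $S_N$ may be read as outer probabilities.

### 4.1 Exponential convergence of optimal values

**Assumption 4.1** The map $\hat\theta$ is measurable in $\xi$. For some $\epsilon_0>0$, it is Lipschitz in $(x,\epsilon)\in\mathcal C\times[0,\epsilon_0]$ with a modulus $\kappa(\xi)$ satisfying $\mathbb E[\kappa]<\infty$. Moreover, $M(\xi):=\max_{\mathcal C\times[0,\epsilon_0]}\|\hat\theta(\cdot,\xi,\cdot)\|$ satisfies $\mathbb E[e^{tM}]<\infty$ for some $t>0$.

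Conditions (ii), (iii) and (v) of [9, Theorem 4.3] imply this assumption, because $M\le\|\theta(x^*,\xi)\|+(\operatorname{diam}\mathcal C+\epsilon_0)\kappa$. We do not require an exponential moment of $\kappa$.

Put

$$\Delta_N:=\max_{\mathcal C\times[0,\epsilon_0]}\Big\|\frac1N\sum_{i=1}^N\hat\theta(x,\xi^i,\epsilon)-\mathbb E[\hat\theta(x,\xi,\epsilon)]\Big\|.$$

For $\epsilon_N\le\epsilon_0$, we have

$$\max_{\mathcal C}\|\Theta_N-\Theta\|\le\eta_N:=\Delta_N+\epsilon_N\mathbb E[\kappa].\tag{4.1}$$

The following estimate is standard. Its tail bound uses the martingale method of Yurinskii [19].

**Lemma 4.1** *Under Assumption 4.1, $\mathbb E[\Delta_N]\to0$, and there is $\beta_0>0$ such that*

$$\mathrm{Prob}\{\Delta_N>\mathbb E[\Delta_N]+\delta\}\le e^{-\beta_0N\min(\delta,\delta^2)}\quad\text{for all }N\text{ and }\delta>0.$$

*If $\mathbb E[\kappa^2]<\infty$, then $\mathbb E[\Delta_N]=O(N^{-1/2})$.*

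**Proof.** A finite $\gamma$-net and the $L^1$ law of large numbers give $\limsup\mathbb E[\Delta_N]\le2\gamma\mathbb E[\kappa]$ for every $\gamma>0$. The last assertion is the bracketing bound for a Lipschitz family over a bounded parameter set, with square integrable modulus and envelope [17, Example 19.7 and Corollary 19.35].

Write $N\Delta_N=\|\sum_iY_i\|_\infty$, where the $Y_i$ are the centered random functions. The Doob martingale differences $\chi_i$ of this norm satisfy $|\chi_i|\le U_i:=\|Y_i\|_\infty+\mathbb E\|Y_i\|_\infty$. Choose $s_0,A>0$ with $\mathbb E[U_1^2e^{s_0U_1}]\le A<\infty$. Since $e^u\le1+u+u^2e^{|u|}$,

$$\mathbb E[e^{s\chi_i}\mid\xi^1,\dots,\xi^{i-1}]\le e^{As^2}\quad\text{for }0\le s\le s_0.$$

Markov's inequality bounds the probability by $e^{-N(s\delta-As^2)}$. Take $s=\min(s_0,\delta/(2A))$. ■

**Theorem 4.1** *Let Assumption 4.1 hold and let $\epsilon_N\downarrow0$. Suppose that $\mathcal X$ is a local retract and the LCQ holds at some $x^*\in S\cap int\,D$.*

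(i) *For every $\delta>0$ there is $\beta>0$ such that, for all large $N$,*

$$\mathrm{Prob}\{|V_N-V|>\delta\ \text{ or }\ \mathbb D(S_N,S)>\delta\}\le e^{-\beta N}.$$

*With probability one, (1.2) is feasible for all large $N$, $V_N\to V$ and $\mathbb D(S_N,S)\to0$.*

(ii) *Suppose also that $\mathbb E[\kappa^2]<\infty$, $S\subset int\,D$, and the LCQ holds throughout $S$. Then there are positive constants $K,\beta,\delta_0,N_0$ such that*

$$\mathrm{Prob}\{|V_N-V|>K(\epsilon_N+N^{-1/2}+\delta)\}\le e^{-\beta N\delta^2}$$

*for all $N\ge N_0$ and $0<\delta\le\delta_0$.*

**Proof.** (i) Take $\eta_\delta$ from Theorem 3.3(i). For large $N$, $\mathbb E[\eta_N]\le\eta_\delta/2$. By (4.1), the event in question is then contained in $\{\Delta_N>\mathbb E[\Delta_N]+\eta_\delta/2\}$. Apply Lemma 4.1 and the Borel–Cantelli lemma.

(ii) Take $K_1,\eta_1$ from Theorem 3.3(ii) and put $\delta_0:=\min(1,\eta_1/2)$. For large $N$, $\mathbb E[\eta_N]\le\eta_1/2$. Outside an event of probability at most $e^{-\beta_0N\delta^2}$, we have $\eta_N\le\mathbb E[\eta_N]+\delta\le\eta_1$, and hence $|V_N-V|\le K_1(\mathbb E[\eta_N]+\delta)$. Finally, $\mathbb E[\eta_N]=O(\epsilon_N+N^{-1/2})$. ■

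The order in (ii) cannot be improved. If we minimize $x$ subject to $\mathbb E[x-\xi]=0$, with $\xi$ bounded, $D$ a large interval and smoothing $x-\xi-\epsilon$, then $V_N-V=\epsilon_N+\frac1N\sum_i\xi^i-\mathbb E[\xi]$.

**Remark 4.1** Theorem 4.3 of [9] allows any closed $\mathcal X$. Under its constraint hypothesis, the conclusions above also hold without a retraction.

That hypothesis concerns deterministic constraints. It says that the cluster points of the smoothed Jacobians at $(x^*,0)$ lie in $\partial(g,h)(x^*)$. It also excludes every nonzero $y=(\lambda,\nu)$ with $\lambda\ge0$, $\lambda^Tg(x^*)=0$ and $0\in\partial(g,h)(x^*)^Ty+\mathcal N_{\mathcal X}(x^*)$.

The limiting argument used for (2.5) then shows that the smoothed constraints satisfy (2.4) near $x^*$, with one $c$ for all small $\epsilon>0$. Lemma 2.2 gives a feasible point within $O(\epsilon_N)$ of $x^*$. This is all that the proof of Theorem 3.3 takes from Theorem 3.1.

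### 4.2 Limit distribution of optimal values

Suppose that $\Theta$ is directionally differentiable at $x^*$, and let $I$ index the inequalities active there. Define

$$\psi(u,y):=\inf\big\{F'(x^*;d)\ \big|\ d\in\mathcal T_{\mathcal X}(x^*),\ g_I'(x^*;d)+u_I\le0,\ h'(x^*;d)+y=0\big\}.\tag{4.2}$$

**Theorem 4.2** *Let Assumption 4.1 hold with $\mathbb E[\kappa^2]<\infty$, and let $\sqrt N\epsilon_N\to0$. Suppose that*

(i) *$\mathcal X$ is convex and $S=\{x^*\}\subset int\,D$;*

(ii) *$\Theta$ is directionally differentiable at $x^*$ and the LCQ holds there;*

(iii) *for all small $(u,y)$, the problem of minimizing $F$ on $\mathcal C$ subject to $g+u\le0$ and $h+y=0$ has a solution within $O(\|(u,y)\|)$ of $x^*$.*

*Then $\sqrt N(V_N-V)$ converges in distribution to $W_F+\psi(W_g,W_h)$, where $(W_F,W_g,W_h)$ is a centered normal vector with the covariance of $\theta(x^*,\xi)$.*

**Proof.** Put $t_N:=N^{-1/2}$. By [17, Example 19.7] and $\epsilon_N=o(t_N)$, the maps $W_N:=(\Theta_N-\Theta)/t_N$ converge in distribution, in the uniform norm on $\mathcal C$, to a continuous centered Gaussian process $W$ with the covariance of $\theta$. By Skorokhod's representation theorem, it suffices to prove the following deterministic statement. If continuous maps $W_N$ converge uniformly to $W$, and $W(x^*)=(w,u,y)$, then

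$$(V_N-V)/t_N\to w+\psi(u,y).$$

(I) Write $T:=\mathcal T_{\mathcal X}(x^*)$. Problem (4.2) is feasible by Lemma 2.1, (3.1) and Lemma 2.2. Let $d$ be any feasible point. The functions $b_j'(x^*;\cdot)$ are L-smooth at $d$, so Lemma 2.1 shows that (4.2) satisfies the LCQ at $d$. By Theorem 3.1, it is linearly stable there.

Let $P$ be the projection onto $\mathcal X$. The maps

$$d'\mapsto t_N^{-1}\big((g_N)_I,h_N\big)\big(P(x^*+t_Nd')\big)$$

converge uniformly on $T\cap(d+B)$ to the constraint map of (4.2). Hence there are $d_N\to d$ in $T$ such that $P(x^*+t_Nd_N)$ is feasible for (1.2). Evaluating the objective and taking the infimum over $d$, we get

$$\limsup\,(V_N-V)/t_N\le w+\psi(u,y).$$

(II) Let $x_N\in S_N$. Theorem 3.3 gives $x_N\to x^*$, so $(w_N,u_N,y_N):=W_N(x_N)\to(w,u,y)$. The point $x_N$ is feasible for the problem in (iii) with perturbation $t_N(u_N,y_N)$. That problem has a solution $x^*+t_Nd_N$ with $d_N$ bounded. Therefore

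$$V_N=F(x_N)+t_Nw_N\ge F(x^*+t_Nd_N)+t_Nw_N.$$

Every cluster point of $d_N$ is feasible for (4.2), so $\liminf\,(V_N-V)/t_N\ge w+\psi(u,y)$. The displayed inequality also bounds the quotients below, so $\psi(u,y)$ is finite by (I). ■

Condition (iii) concerns only the true problem. Conditions of this kind are customary in first-order expansions of non-convex value functions [2, Chapter 4].

## 5 Applications to SMPEC

Consider the problem

$$\min\ F(x)\quad\text{s.t.}\quad x\in\mathcal X,\quad g(x)\le0,\quad0\le G(x)\perp H(x)\ge0,\tag{5.1}$$

where $G,H:R^n\to R^q$ and $(F,g,G,H)$ is a locally Lipschitz expectation. Let $(F_N,g_N,G_N,H_N)$ be its smoothed sample average. The method in [9, Section 5] replaces complementarity by the smoothed Fischer–Burmeister equations [6]

$$G_{N,j}+H_{N,j}-\sqrt{G_{N,j}^2+H_{N,j}^2+\epsilon_N^2}=0,\qquad j=1,\dots,q.\tag{5.2}$$

**Definition 5.1** The *M-type NNAMCQ* holds at a feasible point $\bar x$ if only $(\lambda,u,v)=0$ satisfies

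$$0\in\partial_L(\lambda^Tg)(\bar x)+\sum_{j=1}^q\big[\partial_L(-u_jG_j)(\bar x)+\partial_L(-v_jH_j)(\bar x)\big]+\mathcal N_{\mathcal X}(\bar x)$$

together with $\lambda\ge0$, $\lambda^Tg(\bar x)=0$ and, for each $j$,

$$u_jG_j(\bar x)=v_jH_j(\bar x)=0,\qquad u_jv_j=0\ \text{ or }\ u_j,v_j>0.$$

For smooth $G$ and $H$, this is the usual MPEC-NNAMCQ. The C-type condition in [9] must exclude all multipliers with $u_jv_j\ge0$.

**Theorem 5.1** *Let the integrand of $(F,g,G,H)$ satisfy Assumption 4.1, and let each $G_j$ and $H_j$ be L-smooth at the optimal solutions of (5.1) on $\mathcal C$. Then Theorem 4.1 holds for (5.1) and its approximation by (5.2), with the M-type NNAMCQ in place of the LCQ and with its other hypotheses unchanged.*

**Proof.** Complementarity is equivalent to $h=0$, where $h_j:=\min(G_j,H_j)$ is L-smooth at each optimal solution $\bar x$. If only one of $G_j$ and $H_j$ vanishes at $\bar x$, then $h_j$ agrees with that function near $\bar x$. If both vanish, the rules for minima and maxima give, at $\bar x$,

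$$\partial_L(\mu_jh_j)\subset\bigcup_\tau\big[\partial_L(\tau\mu_jG_j)+\partial_L((1-\tau)\mu_jH_j)\big].$$

Here $\tau\in\{0,1\}$ if $\mu_j\ge0$, and $\tau\in[0,1]$ if $\mu_j<0$. With $(u_j,v_j):=-\mu_j(\tau,1-\tau)$, any violation of (2.3) yields a violation of Definition 5.1. Thus the M-type NNAMCQ implies the LCQ with $m=q$.

For $\epsilon>0$, the equation $s+t=\sqrt{s^2+t^2+\epsilon^2}$ holds exactly when $s,t>0$ and $2st=\epsilon^2$. These are also the zeros of

$$\omega(s,t,\epsilon):=\tfrac12\Big(s+t-\sqrt{(s-t)^2+2\epsilon^2}\Big),$$

and $|\omega(s,t,\epsilon)-\min(s,t)|\le\epsilon$. So (5.2) has the same solutions as the system $h_{N,j}:=\omega(G_{N,j},H_{N,j},\epsilon_N)=0$.

The data $(F_N,g_N,h_N)$ are continuous and within $\eta_N+\sqrt q\,\epsilon_N$ of $(F,g,h)$ on $\mathcal C$. The proof of Theorem 4.1 applies with this bound in place of (4.1). ■

As an illustration, take $\mathcal X=R^{q+1}$ and the constraints

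$$0\le x_{q+1}-x_j\ \perp\ x_{q+1}+x_j\ge0,\qquad j=1,\dots,q.$$

At the origin, the multiplier equation reads $u=v$ and $\sum_ju_j=0$. The M-type sign conditions force $u\ge0$, and hence $u=v=0$. In contrast, the C-type abnormal multipliers form a subspace of dimension $q-1$. For every $q\ge2$, these constraints therefore satisfy the qualification of Theorem 5.1 and violate that of [9].

## 6 Conclusions

When the abstract set is a local retract, exponential convergence of the smoothed SAA optimal values does not need gradient consistency. It also does not need convexified subdifferentials for the inequalities or for the L-smooth equations, however many there are. The argument covers sampled constraints and the M-type NNAMCQ for SMPEC.

L-smoothness is used only to make the successive blow-ups positively homogeneous. We do not know whether Theorem 3.1 remains true when the $b_j$ are merely locally Lipschitz.
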